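# Learning Horn Expressions with Additional Terms of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning from entailment, with equivalence and membership queries only, of definite Horn expressions whose derivations may use terms that do not occur in the clause derived. The main result concerns expressions without local variables and of fixed *width*: every antecedent atom is assembled from a bounded number of function symbols and terms of the consequent. These are learnable in time polynomial in the sizes of the signature, the target and the counterexamples, and in the number of atoms that occur in derivations of a counterexample, provided that no loop in those derivations uses an antecedent atom with an additional term. The number of variables per clause is unrestricted. In particular, all constrained Horn expressions of fixed arity, cyclic or not, are learnable in polynomial time. For a fixed number of variables per clause, local variables and arbitrary loops can be allowed if derivations stay within a known, polynomial time computable closure of the example. For Horn hypotheses and short positive counterexamples, we prove exponential lower bounds on total query length when the width is unbounded, when one local variable is allowed, and when antecedent atoms are only required to be no longer than the consequent.

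## 1. INTRODUCTION

In learning from entailment [6], a learner has to identify an unknown Horn expression $T$. It may ask whether $T$ entails a given clause, and it may propose a hypothesis and receive a clause on which the hypothesis and $T$ disagree. The propositional problem is solvable in polynomial time [1, 6].

For recursive first order expressions there are two kinds of results. The algorithms in [3, 9, 13, 15] have bounds polynomial in the number of variables, but they rely on further help, such as hints, subsumption queries, pairing queries or the order in which atoms are derived. Arias and Khardon [2] need no such help and allow cyclic expressions. Their bounds, however, are exponential in the number of variables per clause, and their targets must be *closed*, that is, derivations may only use terms of the clause derived. They end with two questions. Can the dependence on the number of variables be made polynomial without further query types? Can antecedents be allowed to contain additional, length bounded terms? The second question matters because even a program with an accumulator is usually not closed.

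We give one algorithm that answers both questions for expressions that have no local variables, have fixed width, and do not loop through additional terms. Its running time is polynomial in the usual size parameters and in the number of atoms that take part in derivations of a counterexample. For terminating targets, the total length of its queries can be bounded in terms of the depth of these derivations instead of their size. As a special case, constrained Horn expressions of fixed arity, one of the two main classes in [2], are learnable in polynomial time. We make no such claim for the other class, the range restricted expressions.

The algorithm has three stages. The first traces a counterexample back to a strongly connected set of atoms that the hypothesis cannot derive. It combines backtracing in the style of Shapiro [16] with the loops of Lin and Zhao [10]. No order queries are needed, because irredundant hypothesis clauses reveal the dependencies of the target. The second stage generalises the terms of these atoms, using the minimisation operations of [2] and the least general generalisation [12]. Where [2] tries exponentially many matchings of variables, we match only the maximal terms, whose number is bounded by the arity. The third stage saturates the example, as in [3, 13], and hands it to the propositional algorithm of [1].

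Section 2 fixes definitions, Section 3 describes the algorithm, and Section 4 analyses it. Section 5 treats local variables and arbitrary loops when the number of variables is fixed. Section 6 contains the lower bounds, and Section 7 compares the results with earlier work.

## 2. PRELIMINARIES

The signature is finite and known. It has $s$ predicates of arity at most $a$, where $a\ge1$, and $f$ function symbols including constants. A *clause* $B\to h$ has a finite set of atoms $B$ as its antecedent and an atom $h$ as its consequent. A variable is *local* if it occurs in $B$ but not in $h$. A *Horn expression* is a finite set of universally quantified clauses. Shared subterms are written only once, and *length* refers to this representation.

$\mathit{Terms}(X)$ is the set of terms and subterms occurring in $X$. A *term set* is a finite set of terms closed under subterms. A member is *maximal* if it is not a proper subterm of another member. $\mathit{Atoms}(D)$ is the set of atoms whose arguments lie in the term set $D$. A clause is *constrained* if $\mathit{Terms}(B)\subseteq \mathit{Terms}(h)$, and *range restricted* if the reverse inclusion holds. Substitutions are applied from left to right. Two tuples are *variants* if they differ by a renaming of variables, or equivalently if each is an instance of the other.

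Let $M$ be a set of atoms, which may contain variables. It *violates* $B\to h$ if $B\subseteq M$ and $h\notin M$; no substitution is involved here. It is a *model* of $T$ if it violates no instance of a clause of $T$. We write $T(A)$ for the least model of $T$ that contains $A$.

A *derivation* of $A\to b$ is a finite tree of atoms with root $b$, in which each node either is a leaf belonging to $A$ or forms, with its children, an instance of a clause of $T$. It is standard [11] that $T\models A\to b$ iff $b\in T(A)$ iff a derivation exists. Applying a substitution $\sigma$ to a derivation gives a derivation, so $b\in T(A)$ implies $b\sigma\in T(A\sigma)$.

### 2.1. Additional Terms

Fix $w\ge a$. For a term set $D$, let $\mathit{Near}(D)$ consist of the atoms $\tau\sigma$ such that the arguments of $\tau$ contain at most $w$ symbol occurrences in total and $\sigma$ maps the variables of $\tau$ into $D$. Then $\mathit{Atoms}(D)\subseteq \mathit{Near}(D)$. Writing argument lists in prefix notation shows that

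$$|\mathit{Near}(D)|\le s(f+|D|+1)^w .$$

**Definition 2.1.** $T$ has *width* $w$ if $B\subseteq \mathit{Near}(\mathit{Terms}(h))$ for each of its clauses $B\to h$. An atom of $B$ is *expanding* if it contains a term that does not occur in $h$.

An expression has some finite width exactly when it has no local variables. In that case an instance of a clause is determined by its consequent, and the inclusion in Definition 2.1 also holds for instances. Constrained expressions have width $a$ and no expanding atoms.

If $B\to h$ is a clause of $T$ and $\alpha\in B$, the instance $B\theta\to h\theta$ makes a *call* from $h\theta$ to $\alpha\theta$. The call is *expanding* if $\alpha$ is expanding in $B\to h$. A call that is not expanding introduces no new term, and an expanding call introduces at most $w$. Substitutions map calls to calls of the same kind.

**Definition 2.2.** Let $T\models A\to b$. The *proof graph* of $A\to b$ is obtained by starting at $b$ and following the calls made by instances whose antecedents lie in $T(A)$. The *depth* of $A\to b$ is the supremum of the number of expanding calls on a walk from $b$ in this graph.

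The vertices of the proof graph are the atoms that occur in derivations of $A\to b$. Calls that are not expanding lead from an atom $\beta$ only into the finite set $\mathit{Atoms}(\mathit{Terms}(\beta))$. Hence the depth is finite iff the graph is finite and none of its cycles contains an expanding call. The depth is then at most the number of vertices.

We call $T$ *terminating* if no infinite sequence of calls contains infinitely many expanding ones. Loops without expanding calls are allowed. If $T$ is terminating then, by König's lemma, each atom leads by calls to finitely many atoms, and every entailed clause has finite depth.

**Example 2.1.** Consider the fact $rev(nil,y,y)$ and the clause

$$rev(x',cons(x,y),z)\to rev(cons(x,x'),y,z).$$

This expression is not closed. It is terminating, has width 5, and its proof graphs have linearly many vertices.

### 2.2. Least General Generalisation

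Reserve a variable $z_{u,v}$ for each pair of terms $u,v$. If $u=\varphi(u_1,\dots,u_j)$ and $v=\varphi(v_1,\dots,v_j)$, then $lgg(u,v)=\varphi(lgg(u_1,v_1),\dots,lgg(u_j,v_j))$. Otherwise $lgg(u,v)=z_{u,v}$. Tuples of equal length are treated componentwise.

The substitutions $\rho_1:z_{u,v}\mapsto u$ and $\rho_2:z_{u,v}\mapsto v$ map $lgg(\bar u,\bar v)$ to $\bar u$ and $\bar v$. The tuple $lgg(\bar u,\bar v)$ contains at most $|\mathit{Terms}(\bar u)|\cdot|\mathit{Terms}(\bar v)|$ distinct terms.

### 2.3. The Learning Model

A membership query $\mathit{EntMQ}(C)$ asks whether the target $T$ entails the clause $C$. An equivalence query $\mathit{EntEQ}(H)$ asks whether the Horn expression $H$ is equivalent to $T$. If it is not, the learner receives a clause entailed by exactly one of them. This counterexample is *positive* if $T$ entails it, and *negative* otherwise. In Sections 3 and 4 the learner knows only the signature and the width $w$.

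## 3. THE ALGORITHM

For a term set $D$ and $I\subseteq \mathit{Near}(D)$, define

$$rhs_D(I)=(T(I)\cap \mathit{Atoms}(D))\setminus I .$$

This set can be computed with membership queries. The algorithm keeps a set $S$ of tuples of terms. Each $\bar v\in S$ has a list of subsets of $\mathit{Near}(\mathit{Terms}(\bar v))$. Tuples are never changed or removed. The operations in steps 3 to 7 are defined below.

**Algorithm 1 (The Learning Algorithm).**

1. Let $S$ and $H$ be empty.
2. While $\mathit{EntEQ}(H)$ returns a counterexample $A\to b$, perform steps 3 to 8. Then return $H$.
3. Locate a set of atoms $U$ by Algorithm 2.
4. Minimise the view $(\mathit{Terms}(U),id)$, obtaining $(D,\sigma)$.
5. Let $\bar u$ list the maximal terms of $D$ in any order. Look for $\bar v\in S$ of the same length such that $lgg(\bar u,\bar v)$ is not a variant of $\bar u$ and the pairing with $\bar v$ is live. If there is one, minimise that pairing, call the result $(D,\sigma)$, and repeat this step.
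6. If $\bar u$ is a variant of a tuple in $S$, rename the view so that they coincide. Otherwise add $\bar u$ to $S$ with an empty list.
7. Update the list of $\bar u$ with $W(D,\sigma)$ by Algorithm 3, using $rhs_D$.
8. Rebuild $H$. For each $\bar v\in S$, each $I$ in its list and each $\beta\in rhs_{\mathit{Terms}(\bar v)}(I)$, include one clause $B\to\beta$, where $B\subseteq I$ is inclusion-minimal with $T\models B\to\beta$.

The set $B$ in step 8 is found by trying to delete each atom of $I$ in turn. We always have $T\models H$, so every counterexample is positive.

### 3.1. Locating the counterexample

Put $J=T(A)$ and $K=H(A)$. Then $A\subseteq K\subseteq J$ and $b\in J\setminus K$. One query decides whether an atom is in $J$. Membership in $K$ is discussed in Section 4.5.

Call an instance of a clause of $H$ *active* if its antecedent lies in $J$. Let $G$ be the graph on $J\setminus K$ with an edge from $\beta$ to $\alpha$ whenever $\alpha$ is in the antecedent of an active instance with consequent $\beta$.

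**Algorithm 2 (The Location Procedure).**

1. Set $\beta=b$.
2. Explore $G$ from $\beta$. As soon as an atom outside $\mathit{Atoms}(\mathit{Terms}(\beta))$ is met, let it be the new $\beta$ and begin this step afresh.
3. When an exploration finishes, return a strongly connected component $U$ of the explored graph that has no outgoing edge.

### 3.2. Minimising views

A *view* is a pair $(D,\sigma)$ of a term set and a substitution with $D\sigma\subseteq \mathit{Terms}(U)$. Its *window* is

$$W(D,\sigma)=\{\alpha\in \mathit{Near}(D)\mid\alpha\sigma\in J\}\setminus\{\alpha\in \mathit{Atoms}(D)\mid\alpha\sigma\in U\}.$$

The view is *live* if $rhs_D(W(D,\sigma))\ne\emptyset$. This can be tested with membership queries. There are two operations on views.

- *Dropping* a maximal term $u$ gives $(D\setminus\{u\},\sigma)$.
- *Abstracting* a non-variable term $u\in D$ gives $(\pi(D),\{z\mapsto u\}\sigma)$. Here $z$ is a new variable and $\pi$ replaces all occurrences of $u$ by $z$.

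To *minimise* a live view, apply these operations for as long as one of them gives a live view. The result is called *minimal*. Each step lowers the number of terms or of non-variable terms and raises neither, so there are at most $2|D|$ steps.

### 3.3. Pairings and updates

Let $\bar u$ list the maximal terms of $D$. The *pairing* of $(D,\sigma)$ with a tuple $\bar v$ of the same length is the view

$$(\mathit{Terms}(lgg(\bar u,\bar v)),\ \rho_1\sigma).$$

Thus each stored tuple gives at most one pairing. Lists are updated by the rule of [1].

**Algorithm 3 (Updating a List with $W$).** Find the first set $I$ in the list such that $I\not\subseteq W$ and $rhs(I\cap W)\neq\emptyset$, and replace it by $I\cap W$. If there is none, append $W$.

**Example 3.1.** Let $T$ be $q(\varphi(x))\to p(node(x,y,z))$. The counterexample $q(\varphi(1))\to p(node(1,1,2))$ leads to the stored term $node(x,x,z)$ and the clause $q(\varphi(x))\to p(node(x,x,z))$. A second counterexample $q(\varphi(1))\to p(node(1,2,2))$ is minimised to $node(x,y,y)$. The $lgg$ of the two terms is a variant of $node(x,y,z)$. The pairing is live, and step 8 produces the target clause.

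## 4. PROOF OF CORRECTNESS

Throughout this section, $T$ has width $w$ and $m\ge1$ clauses, and each consequent has at most $t\ge1$ distinct terms. Every counterexample has length at most $e$, depth at most $d<\infty$, and at most $r$ atoms in its proof graph. We write $\Gamma$ for the proof graph of the current counterexample.

The algorithm stops only with a correct hypothesis, so we have to bound its work. We first show that $J\setminus U$ is a model of $H$ but not of $T$, and that a view is live exactly when it contains a violation of a single target clause. We then bound the size of $S$ and the number of updates to each list.

### 4.1. Properties of located sets

**Lemma 4.1.** *Let $B\to\beta$ be an instance of a clause of $T$ or of $H$, and let $\alpha\in B$. There is a sequence of calls from $\beta$ to $\alpha$ with two properties. It contains an expanding call if $\alpha$ has a term not occurring in $\beta$. Its image under $\sigma$ is a walk in $\Gamma$ whenever $B\sigma\subseteq J$ and $\beta\sigma$ is in $\Gamma$.*

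*Proof.* There is a derivation of $B\to\beta$ with $\alpha$ as a leaf. For a clause of $T$ it has one step. For a clause of $H$, minimality in step 8 forces every antecedent atom to be a leaf of any derivation, and we instantiate such a derivation.

Take the branch from $\beta$ to $\alpha$. Only expanding calls introduce terms, which gives the first property. If $B\sigma\subseteq J$, then $\sigma$ maps the whole derivation into $J$, which gives the second. ∎

Calls introduce no variables, so $H$ has no local variables. The edges of $G$ leaving an atom can therefore be found by matching it against the consequents of $H$.

**Lemma 4.2.** *Algorithm 2 starts at most $d+1$ explorations. It returns a nonempty set $U$ of atoms of $\Gamma$ with $|\mathit{Terms}(U)|\le e+wd$. Moreover, with $M=J\setminus U$:*

1. *$M$ is a model of $H$;*
2. *$M$ is not a model of $T$;*
3. *no walk in $\Gamma$ that starts and ends in $U$ contains an expanding call.*

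*Proof.* By Lemma 4.1, each explored edge of $G$ corresponds to a walk in $\Gamma$. When $\beta$ is replaced, the walk from the old $\beta$ to the new one introduces a term, so it contains an expanding call. This can happen at most $d$ times. Every atom of $\Gamma$ has at most $e+wd$ terms, and $U\subseteq \mathit{Atoms}(\mathit{Terms}(\beta))$ for the last $\beta$.

(1) Suppose $M$ violates an instance $B\to\gamma$ of a clause of $H$. The instance is active. Since $J$ is a model of $H$, we have $\gamma\in U$, and hence $\gamma\notin K$. Since $K$ is a model of $H$, some $\alpha\in B$ lies outside $K$. Then $G$ has an edge from $\gamma$ to $\alpha$, so $\alpha\in U$. This contradicts $B\subseteq M$.

(2) We have $A\subseteq K\subseteq M\subsetneq J$, and $J$ is the least model of $T$ containing $A$.

(3) Since $U$ is strongly connected, such a walk extends to a closed walk in $\Gamma$. Repeating it would make the depth infinite. ∎

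### 4.2. Properties of windows

Let $T_D$ be the set of instances of clauses of $T$ whose consequents lie in $\mathit{Atoms}(D)$. Their antecedents lie in $\mathit{Near}(D)$, and $|T_D|\le m\,|\mathit{Atoms}(D)|$. Call $I\subseteq \mathit{Near}(D)$ *saturated* if

$$T(I)\cap \mathit{Near}(D)\subseteq I\cup \mathit{Atoms}(D).$$

Derivations from $I$ may leave $\mathit{Near}(D)$. The next lemma shows that for saturated sets this does no harm.

**Lemma 4.3.** *The intersection of two saturated sets is saturated. A saturated set $I$ violates a clause of $T_D$ iff $rhs_D(I)\ne\emptyset$, and the consequent of any such clause is in $rhs_D(I)$.*

*Proof.* The first claim follows from $T(I\cap I')\subseteq T(I)\cap T(I')$. The consequent of a violated clause is in $rhs_D(I)$ by definition.

Conversely, choose $\beta\in rhs_D(I)$ with a smallest derivation from $I$. Its root step is a clause of $T_D$. The antecedent atoms of this clause lie in $T(I)\cap \mathit{Near}(D)$. They have smaller derivations, so they are not in $rhs_D(I)$. By saturation they are in $I$. ∎

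**Lemma 4.4.** *Every window $W=W(D,\sigma)$ is saturated. Let $B\to\beta$ be an instance of a clause of $T$ or $H$ with $B\subseteq \mathit{Near}(D)$ and $\beta\in \mathit{Atoms}(D)$. Then $W$ violates $B\to\beta$ iff $M$ violates $B\sigma\to\beta\sigma$.*

*Proof.* From $W\sigma\subseteq J$ we get $T(W)\sigma\subseteq J$. So every atom of $T(W)$ in $\mathit{Near}(D)\setminus \mathit{Atoms}(D)$ is in $W$.

If $M$ violates $B\sigma\to\beta\sigma$, then $B\subseteq W$. Also $\beta\sigma\in J\setminus M=U$, so $\beta\notin W$.

Now suppose $W$ violates $B\to\beta$. Then $B\sigma\subseteq J$, so $\beta\sigma\in J$, and $\beta\notin W$ gives $\beta\sigma\in U$. Assume that $\alpha\sigma\in U$ for some $\alpha\in B$. As $\alpha\in W$, it is not in $\mathit{Atoms}(D)$, so it has a term not occurring in $\beta$. Lemma 4.1 gives a walk in $\Gamma$ from $\beta\sigma$ to $\alpha\sigma$ with an expanding call. This contradicts Lemma 4.2(3). Hence $B\sigma\subseteq M$. ∎

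**Definition 4.1.** A *witness* of a view $(D,\sigma)$ is a pair $(C,\theta)$, with $C\in T$ and $\theta$ a substitution for the variables of $C$, such that $C\theta\in T_D$ and $M$ violates $C\theta\sigma$.

**Corollary 4.1.** *A view is live iff it has a witness. The view $(\mathit{Terms}(U),id)$ is live.*

*Proof.* The first claim combines Lemmas 4.3 and 4.4. By Lemma 4.2(2), $M$ violates an instance of a target clause. Its consequent lies in $J\setminus M=U$, so this instance is a witness. ∎

### 4.3. Properties of minimal views

**Lemma 4.5.** *Let $(C,\theta)$ be any witness of a minimal view $(D,\sigma)$, and let $h$ be the consequent of $C$.*

1. *Every maximal term of $D$ is an argument of $h\theta$.*
2. *Every non-variable term of $D$ equals $v\theta$ for a non-variable $v\in \mathit{Terms}(h)$.*
3. *$D=\{v\theta\mid v\in \mathit{Terms}(h)\}$.*

*In particular, $D$ has at most $t$ terms and at most $a$ maximal terms.*

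*Proof.* (1) Dropping any other maximal term would preserve the witness.

(2) Suppose $u\in D$ is a non-variable term not of this form. Abstract it, with replacement map $\pi$, and define $x\theta'=\pi(x\theta)$ for the variables $x$ of $C$. No non-variable $v\in \mathit{Terms}(h)$ has $v\theta=u$. So induction on $v$ gives $v\theta'=\pi(v\theta)$ for all $v\in \mathit{Terms}(h)$, and $h\theta'\in \mathit{Atoms}(\pi(D))$. Also $\theta'\{z\mapsto u\}=\theta$ on the variables of $C$. Thus $(C,\theta')$ is a witness of the abstracted view, contrary to minimality.

(3) The right side is contained in $D$. Conversely, a term of $D$ is either maximal or an immediate subterm of a non-variable term of $D$. Apply (1) or (2). ∎

**Lemma 4.6.** *Let $D$ and $D'$ be the term sets of minimal views, possibly from different iterations, with witnesses $(C,\theta)$ and $(C,\theta')$. Suppose $\theta=\theta'\rho$ on the variables of $C$. Then $D'\rho=D$, so $|D'|\ge|D|$. If $|D'|=|D|$, then $\rho$ acts on $D'$ as a renaming.*

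*Proof.* Lemma 4.5(3) gives $D'\rho=D$. If the sizes agree, $\rho$ is a bijection from $D'$ to $D$. By Lemma 4.5(2), each non-variable term of $D$ is the image of a non-variable term $v\theta'$ of $D'$. So the variables of $D'$ are mapped to distinct variables. ∎

**Lemma 4.7.** *Each replacement in step 5 strictly increases $|D|$. Hence there are at most $t$ replacements per counterexample.*

*Proof.* Let $\bar g=lgg(\bar u,\bar v)$, and let $(D',\sigma')$ be the minimised pairing. Composing the substitutions that undo the abstractions gives $\rho'$ with $D'\rho'\subseteq \mathit{Terms}(\bar g)$ and $\sigma'=\rho'\rho_1\sigma$. If $(C,\theta')$ is a witness of $(D',\sigma')$, then $(C,\theta'\rho'\rho_1)$ is a witness of $(D,\sigma)$. By Lemma 4.6, $|D'|\ge|D|$.

Suppose equality holds. Then there is a tuple $\bar u'$ over $D'$ that is a variant of $\bar u$ and satisfies $\bar u'\rho'\rho_1=\bar u$. The only term in $\mathit{Terms}(\bar g)$ that $\rho_1$ maps to $u_l$ is $g_l$, because proper subterms of the $g_i$ are mapped to terms that are not maximal in $D$. Hence $\bar u'\rho'=\bar g$. So $\bar g$ and $\bar u$ are instances of each other, which step 5 excludes. ∎

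### 4.4. Properties of the set $S$ and its lists

The next lemma is where the exponential dependence on the number of variables disappears. The analysis in [2] distinguishes all the ways in which the terms of a target clause can be unified. We need to record only one coincidence for each argument of its consequent.

**Lemma 4.8.** $|S|\le mt(a+t)^a$.

*Proof.* When a tuple $\bar u$ is added to $S$, fix a witness $(C,\theta)$ of the current view, and let $h=p(h_1,\dots,h_j)$ be the consequent of $C$. For each $i$ make one record.

- If $h_i\theta=u_l$, record the index $l$.
- Otherwise $h_i\theta$ is an immediate subterm of a non-variable term of $D$. By Lemma 4.5(2) it equals $v\theta$ for a proper subterm $v$ of some argument of $h$. Record such a $v$.

The *type* of $\bar u$ consists of $C$ and these records. There are at most $m(a+t)^a$ types. By Lemma 4.5(1) every index is recorded, so the type determines the length of the tuple.

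Suppose that $\bar v$ was stored earlier with the same type and with witness $(C,\eta)$. We show that $|\mathit{Terms}(\bar u)|>|\mathit{Terms}(\bar v)|$. This proves the lemma, since a nonempty stored tuple has between 1 and $t$ terms, and the empty tuple is stored at most once.

Let $\bar g=lgg(\bar u,\bar v)$, and define $x\lambda=lgg(x\theta,x\eta)$ for the variables $x$ of $C$. By induction, $v\lambda=lgg(v\theta,v\eta)$ for every $v\in \mathit{Terms}(h)$. If the record for $i$ is an index $l$, then $h_i\lambda=g_l$. If it is a term $v$, then

$$h_i\lambda=lgg(h_i\theta,h_i\eta)=lgg(v\theta,v\eta)=v\lambda ,$$

which is a proper subterm of an argument of $h\lambda$. So every maximal term of $h\lambda$ is a component of $\bar g$, and $h\lambda\in \mathit{Atoms}(\mathit{Terms}(\bar g))$. Since $C\lambda\rho_1=C\theta$, the pair $(C,\lambda)$ is a witness of the pairing with $\bar v$.

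This pairing is therefore live. Step 5 had ended, so $\bar g$ must be a variant of $\bar u$. Then $\rho_1$ acts on $\bar g$ as a renaming; let $\kappa$ be its inverse. On the variables of $C$ we have $\lambda=\theta\kappa$, and hence $\eta=\theta\kappa\rho_2$. Also $\bar v=\bar u\kappa\rho_2$. By Lemma 4.6, $|\mathit{Terms}(\bar u)|\ge|\mathit{Terms}(\bar v)|$, with equality only if $\bar u$ is a variant of $\bar v$. In that case step 6 would not have added $\bar u$. ∎

The following lemma is the argument of [1], stated for a family of sets closed under intersection.

**Lemma 4.9.** *Let $Q$ be a finite set of clauses over a finite set of atoms $X$. Let $\mathcal L$ be a family of subsets of $X$ closed under intersection. For $I\in\mathcal L$, suppose that $rhs(I)$ contains the consequents of the clauses of $Q$ violated by $I$, and is empty if there are none. Start with an empty list. Suppose that every update uses a set $W\in\mathcal L$ such that $rhs(W)\ne\emptyset$, and such that $I\subseteq W$ implies $rhs(I)\subseteq W$ for each $I$ in the list. Then there are at most $|Q||X|$ updates.*

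*Proof.* Write the list as $I_1,I_2,\dots$. We claim that for $i<j$, no clause of $Q$ violated by $I_j$ has its antecedent in $I_i$.

Sets only shrink, so the claim can first fail only when $I_j$ is the set just replaced or appended. A clause violated by the new $I_j$ is violated by the old $I_j$ or by $W$. In the first case induction applies. In the second, suppose its antecedent lies in $I_i$. Then $I_i\cap W$ violates it. If $I_i\subseteq W$, its consequent would lie in $rhs(I_i)\subseteq W$, which is false. So $I_i$ meets both conditions of Algorithm 3, and position $j$ would not have been reached.

Every set in the list violates a clause of $Q$, and by the claim no two violate the same one. So the list has at most $|Q|$ positions. Each starts as a proper subset of $X$ and shrinks whenever it is replaced. ∎

### 4.5. Deriving the complexity bounds

**Theorem 4.1.** *Let $T$ be a definite Horn expression of width $w$, and hence without local variables. Suppose that the counterexamples have length at most $e$, depth at most $d<\infty$ and proof graphs with at most $r$ atoms. Put $n=f+t+e+w(d+1)$. Algorithm 1 exactly identifies $T$ after at most*

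$$m^2s^2t^{a+1}(a+t)^a(f+t+1)^w$$

*counterexamples, all of them positive. Furthermore:*

1. *It can be implemented to run in time $(msr)^{O(1)}n^{O(w)}$.*
2. *If $T$ is terminating, it can also be implemented so that the total length of its queries is $(ms)^{O(1)}n^{O(w)}$, whatever the value of $r$.*

*Proof.* Fix a stored tuple with term set $D$. Apply Lemma 4.9 with $Q=T_D$, $X=\mathit{Near}(D)$ and the family of saturated sets. Lemma 4.3 gives the conditions on $\mathcal L$ and $rhs$. Each update uses the window $W$ of a live view, which is saturated.

If $I\subseteq W$ and $\beta\in rhs_D(I)$, then $H$ has a clause $B\to\beta$ with $B\subseteq W$. By Lemmas 4.2(1) and 4.4, $W$ does not violate it, so $\beta\in W$. Thus the list is updated at most $mst^a\cdot s(f+t+1)^w$ times. Every counterexample causes one update, so Lemma 4.8 gives the bound on counterexamples.

Call a quantity *small* if it is $(ms)^{O(1)}n^{O(w)}$. The number of iterations and the lengths of $S$, the lists and $H$ are small. Algorithm 2 expands at most $(d+1)sn^a$ atoms, and each is the consequent of at most one instance of each clause of $H$. Every view has at most $\max(e+wd,t^2)$ terms, so computing its window and testing it for liveness has small cost. By Lemma 4.7, an iteration involves at most $t+1$ minimisations and $(t+1)|S|$ pairings. Hence the total time and query length are small, apart from the tests for membership in $K$. These can be carried out in two ways.

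For (1), generate all atoms reachable from $b$ through active instances of $H$, using membership queries to recognise activity. By Lemma 4.1 these atoms lie in $\Gamma$, so there are at most $r$. Every instance used in a derivation from $H$ and $A$ is active, because $K\subseteq J$. Forward chaining from $A$ with the instances found therefore decides membership in $K$ for all these atoms. They include all atoms for which Algorithm 2 needs the test.

For (2), do the same with all instances of $H$, active or not. By Lemma 4.1, every atom generated is reachable from $b$ by calls. As $T$ is terminating, the search is finite, and it uses no queries. ∎

**Corollary 4.2.** *Constrained Horn expressions are exactly learnable from entailment, with constrained hypotheses, in time $(ms)^{O(1)}(f+t+e+a)^{O(a)}$.*

*Proof.* Here $w=a$, $d=0$ and $r\le se^a$. There are no expanding calls, so the clauses of $H$ are constrained by Lemma 4.1. ∎

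Let the *tree size* of an atom be its number of symbol occurrences when written without sharing. Call $T$ *length bounded* if, under every substitution, no antecedent atom has greater tree size than the consequent of its clause.

**Corollary 4.3.** *Consider length bounded expressions of fixed width in which every expanding atom has strictly smaller tree size than its consequent, under every substitution. They are learnable with total query length polynomial in the sizes of the signature and the target and in the tree size of the counterexamples.*

*Proof.* Such an expression is terminating, and the depth of $A\to b$ is at most the tree size of $b$. Apply Theorem 4.1(2). ∎

## 5. $\Psi$-CLOSED HORN EXPRESSIONS

For a fixed number of variables per clause, closedness can be relaxed in a second way, which permits local variables and arbitrary loops. Let $\Psi$ be a known closure operator on finite sets of atoms: $X\subseteq\Psi(X)=\Psi(\Psi(X))$, and $X\subseteq Y$ implies $\Psi(X)\subseteq\Psi(Y)$.

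Call $T$ *$\Psi$-closed* if every entailed clause $A\to b$ has a derivation inside $\Psi(A\cup\{b\})$. Conditions of this kind are known as locality in automated deduction [4, 7]. Closed expressions are $\Psi$-closed for $\Psi(X)=\mathit{Atoms}(\mathit{Terms}(X))$.

**Theorem 5.1.** *Fix $k$, and suppose that $\Psi$ is computable in polynomial time. Then $\Psi$-closed Horn expressions with at most $k$ variables per clause are exactly learnable from entailment in polynomial time.*

*Proof.* In this proof $t$ bounds the number of terms in a whole clause. The learner keeps a set of atoms $X_0$, initially empty, and one list of subsets of $X=\Psi(X_0)$. It uses $rhs(I)=(T(I)\cap X)\setminus I$. Its hypothesis $H$ consists of the clauses $I\to\beta$ with $I$ in the list and $\beta\in rhs(I)$.

Let $Q$ be the set of instances of target clauses whose atoms all lie in $X$. Then $|Q|\le m(|\mathit{Terms}(X)|+1)^k$. If $\beta\in rhs(I)$, there is a derivation of $I\to\beta$ inside $\Psi(X)=X$, so $I$ violates a clause of $Q$.

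Given a counterexample $A\to b$, let $Y=\Psi(A\cup\{b\})$. Fix variables $x_1,\dots,x_k$ for the whole run. For each tuple $\bar u$ of at most $k$ distinct terms of $Y$, let $\sigma_{\bar u}$ map $x_l$ to $u_l$, and let $\pi_{\bar u}$ replace outermost occurrences of the $u_l$ by the $x_l$.

Compute the least set $M\supseteq A$ that violates no clause of any $H\sigma_{\bar u}$, and put $W_{\bar u}=\{\alpha\in X\mid\alpha\sigma_{\bar u}\in M\}$. These sets violate no clause of $H$. If some $W_{\bar u}$ has nonempty $rhs$, update the list with it. Otherwise *restart*: add all the sets $\pi_{\bar u}(Y)$ to $X_0$ and empty the list.

By Lemma 4.9, there are at most $|Q||X|$ updates between restarts. Each restart adds polynomially much to $X_0$. It remains to bound the number of restarts, for which we adapt the target transformation of [2].

Since $M\subseteq H(A)$, we have $b\notin M$. So $M$ violates an instance $C\theta$ of a target clause with all its atoms in $Y$. Let $\bar u$ list the distinct values $x\theta$, for $x$ a variable of $C$, that are not of the form $v\theta$ with $v\in \mathit{Terms}(C)$ a non-variable term. For each variable $x$ of $C$, record either the index $l$ with $x\theta=u_l$ or a non-variable $v\in \mathit{Terms}(C)$ with $x\theta=v\theta$.

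Define $x\theta'=\pi_{\bar u}(x\theta)$. As in Lemma 4.5(2), $v\theta'=\pi_{\bar u}(v\theta)$ for all $v\in \mathit{Terms}(C)$. So $x\theta'$ equals $x_l$ or $v\theta'$, according to the record. In the second case the variables of $v$ have smaller $\theta$-values than $x$. Induction on the tree size of $x\theta$ now shows that the records determine $\theta'$ and that $C\theta'\sigma_{\bar u}=C\theta$.

If all atoms of $C\theta'$ were in $X$, then $W_{\bar u}$ would violate $C\theta'$ and there would be no restart. After the restart they are all in $X$, and they remain there. Hence different restarts have different clauses or records, and there are at most $m(k+t)^k$ of them. ∎

## 6. LOWER BOUNDS

In this section the learner is deterministic, has unlimited computing power, and may use any Horn expression over the signature as a hypothesis. The teacher returns either short positive counterexamples or clauses copied from the hypothesis. As in Theorem 4.1, cost is compared with the length of the positive counterexamples, so a learner gains no allowance by having its own long clauses returned to it.

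The constructions hide a word that every short equivalent expression has to mention. This idea is taken from the lower bound for $\mathcal{EL}$ in [8].

**Theorem 6.1.** *Let $\ell\ge1$ and $L=q^\ell$, where $q\ge2$ in case 1 and $q=2$ otherwise. In each case below there is a family of targets of length $O(\ell+q)$ on which every learner can be forced to ask queries of total length at least $L-1$, while all positive counterexamples have length $O(\ell)$.*

1. *The targets are terminating and have width $\ell+2$. The positive counterexamples have depth 1.*
2. *Each target consists of four constrained clauses and one range restricted clause, which has one local variable.*
3. *The targets are length bounded and have width 4.*
4. *The targets are terminating and have width 5. The positive counterexamples have depth $O(L)$.*

*Proof.* Let $\Sigma$ be a set of $q$ unary function symbols, one of them called $0$, and let $\epsilon$ be a constant. Let $V$ be the set of the $L$ words $\gamma_1(\cdots\gamma_\ell(\epsilon)\cdots)$ over $\Sigma$. For $v\in V$, the target $T_v$ consists of

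$$c(y,\epsilon),\qquad c(y,x)\to c(y,\gamma(x))\quad(\gamma\in\Sigma),\qquad c(v,x)\to key_v(x),$$

together with a set $P$ of clauses that does not depend on $v$. We call $c(v,x)\to key_v(x)$ the *key clause*. Each clause of $P$ has one antecedent atom, does not mention $c$, and passes its last argument on unchanged.

We will choose $P$, and atoms $key_v(x)$ and $start(x)$ with last argument $x$, so that:

- (a) $start(x)$ leads by calls of $P$ to every $key_v(x)$.
- (b) If an atom has fewer than $L$ terms, does not contain $v$, and leads by calls of $P$ to $key_v(u)$, then it leads to $key_{v'}(u)$ for all $v'\in V$.

Empty sequences of calls are allowed here.

*The adversary.* Suppose that $T_v$ entails a clause $A\to b$ of length less than $L$ in which $v$ does not occur. All its derivations are chains. If one avoids the key clause, then $A\to b$ follows from the clauses common to all targets.

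Otherwise take a derivation that uses $c(v,u)\to key_v(u)$. All earlier atoms have the form $c(v,\cdot)$, so none is in $A$, and the chain starts at the fact $c(v,\epsilon)$. Thus $u$ is a ground term, and it is the last argument of $b$. By (b), every target entails $b$. In both cases all targets entail $A\to b$.

While the total query length is at most $L-2$, at least two words of $V$ have not occurred in any query. We have just seen that the corresponding targets agree on every clause submitted so far. The teacher answers membership queries accordingly. If a hypothesis $H$ has a clause that these targets do not entail, the teacher returns it. Otherwise it returns the fact $start(u_0)$, where $u_0\in V$ has not occurred in any query. By (a), every target entails this fact.

To see that $H$ does not entail it, let $N$ contain all atoms except those with a predicate other than $c$ and last argument $u_0$. Then $N$ is a model of the common clauses, and so of their consequences. Every other clause of $H$ has a consequent whose last argument is ground and different from $u_0$. Hence $N$ is a model of $H$ that omits $start(u_0)$.

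The targets are pairwise inequivalent, because $c(v',x)$ cannot be derived from $c(v,x)$ when $v'\ne v$. So the learner cannot yet have finished. It remains to choose $P$.

*Case 1.* Let $P$ be empty and $key_v(x)=start(x)=goal(x)$. Both conditions are trivial.

*Case 2.* Let $P$ be $key(y,x)\to goal(x)$, with $key_v(x)=key(v,x)$ and $start(x)=goal(x)$. The only atoms leading to $key_v(u)$ are that atom itself and $goal(u)$, which leads to every $key_{v'}(u)$.

*Case 3.* For each $\gamma\in\Sigma$, let $P$ contain $walk(\gamma(y),z,x)\to walk(y,0(z),x)$ and its converse. Put $key_v(x)=walk(v,\epsilon,x)$ and $start(x)=walk(\epsilon,0^\ell(\epsilon),x)$. For each $u$, the atoms $start(u)$ and $key_v(u)$, $v\in V$, all lead to one another.

*Case 4.* For $0\le i<\ell$ and $\gamma\in\Sigma$, let $P$ contain

$$
\begin{aligned}
up_i(z,0(0(z')),x)&\to up_i(0(z),z',x),\\
up_{i+1}(z',\epsilon,x)&\to up_i(\epsilon,z',x),\\
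up_{\ell+i+1}(z,\gamma(y),x)&\to up_{\ell+i}(z,y,x),\\
down_0(z,\epsilon,y,x)&\to up_{2\ell}(z,y,x),\\
down_i(z,0(z'),y,x)&\to down_i(0(0(z)),z',y,x),\\
down_{i+1}(z',\epsilon,y,x)&\to down_i(\epsilon,z',y,x).
\end{aligned}
$$

Put $start(x)=up_0(0(\epsilon),\epsilon,x)$ and $key_v(x)=down_\ell(0(\epsilon),\epsilon,v,x)$. The calls from $start(x)$ double a unary numeral $\ell$ times, choose a word of $V$, and halve the numeral $\ell$ times. This proves (a) and the bound on depth. Each call of $P$ moves to a later predicate or shortens the first argument, so the targets are terminating.

For (b), consider an atom that leads to $key_v(u)$. If it is a $down$ atom, it contains $v$. If its predicate is $up_i$ with $i\ge\ell$, its first argument is $0^L(\epsilon)$, so it has more than $L$ terms. If its predicate is $up_i$ with $i<\ell$, it leads to $up_\ell(0^L(\epsilon),\epsilon,u)$, and from there to every $key_{v'}(u)$. ∎

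For $q\ge\ell$, case 1 gives a lower bound of $q^{w-2}-1$ where Theorem 4.1 gives $q^{O(w)}$. The exponent must therefore grow linearly with the width. Case 2 shows that the two kinds of clauses in [2] cannot be mixed freely, even with two variables per clause. Case 3 shows that strictness is needed in Corollary 4.3. Case 4 shows that query length can have to grow at least linearly with depth.

## 7. CONCLUSIONS

The table compares our results with the closest earlier ones, for fixed arity. Here $k$ is the number of variables per clause.

| Result | Class | Further help | Dependence on $k$ |
|---|---|---|---|
| [3] | acyclic constrained | hints or order information | polynomial |
| [2] | closed | none | exponential |
| Corollary 4.2 | constrained | none | polynomial |
| Theorem 4.1 | fixed width, finite depth | none | polynomial |
| Theorem 5.1 | $\Psi$-closed | $\Psi$ is known | exponential |

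For constrained expressions, the bound of $O(mst^{a+k})$ equivalence queries in [2] is replaced by one that does not involve $k$. The price is a higher degree in the other parameters, so the earlier bound remains preferable for small $k$. In Theorem 4.1 the number of equivalence queries depends only on the target, the signature and $w$. The membership queries and the running time also depend on the derivations of the counterexamples.

The programs learned in [9] have local variables and are not covered by Theorem 4.1. That work uses additional query types, and Theorem 6.1(2) shows that local variables cannot be admitted in general with equivalence and membership queries alone. Dependency queries have also been used for logic programs over strings [14]. In our setting their role is played by the minimal antecedents of the hypothesis. Our condition on loops resembles weak acyclicity in data exchange [5], but it is imposed on instances of clauses, and the learner is given no ordering that witnesses it.

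One case remains open for expressions of fixed width. If proof graphs are finite but their cycles contain expanding calls, we do not know whether learning is possible in time polynomial in both $r$ and the number of variables. Theorem 6.1(3) does not decide this, since its proof graphs are exponentially large. Our argument does not extend to this case, because Lemma 4.4 depends on the absence of such cycles.
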